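\documentclass[11pt]{amsart}

\usepackage[letterpaper, hmargin=1.25in, vmargin=1in]{geometry}
\usepackage{amsmath, amssymb}
\usepackage{algorithm, algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\AGM}{\operatorname{AGM}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title[Sublinear Tables for Range Reduction]{Sublinear Tables for Payne--Hanek Range Reduction
and the Digits of $\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}
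\subjclass[2020]{65D20, 11Y60, 68P05, 68Q06}
\keywords{Range reduction, Payne--Hanek algorithm, digits of constants, table compression, circuit complexity.}

\begin{abstract}
Payne--Hanek range reduction reads a short window from a stored expansion of $1/\pi$, so its table grows
linearly with the exponent range. The known ways of computing that window without a table take at least linear
time instead. We prove that both costs can be sublinear at once. For every $\eps>0$ there is $\delta>0$ such
that, for all large $n$, the first $n$ digits of $1/\pi$ in a fixed base can be stored in a precomputed table of
$n^{1-\delta}$ bits, from which any one of them is recovered exactly in $n^{\eps}$ bit operations. The same holds
for every constant obtained from $\pi$ and the real algebraic numbers by field operations, exponentials and
logarithms. For $\pi$ and $1/\pi$ the table can be built in time $n^{1+\eps}$. It follows that, for each of these
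constants, the map from $j\le n$ to the $j$th digit has Boolean circuits with $O(n^{1-\delta})$ gates for some
$\delta>0$, whereas almost every real number needs $\Omega(n/\log n)$ gates. The results are asymptotic: our
$\delta$ is very small, and there is no gain for the standard floating-point formats.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:Intro}

To evaluate a trigonometric function at a large floating-point number $x$, one first writes
\begin{equation} \label{eq:Red}
    x\cdot\frac{2^N}{\pi}\equiv k+u \pmod{2^{N+1}}, \qquad k\in\Z,\quad |u|\le \frac12,
\end{equation}
for a small fixed $N\ge0$. Suppose that $x=X\cdot 2^{e}$ with an integer $|X|<2^p$. Payne and Hanek~\cite{PH}
observed that the bits of $1/\pi$ before position $e$ contribute only multiples of $2^{N+1}$ to~\eqref{eq:Red},
and that the bits far beyond position $e+p$ are negligible. Range reduction therefore comes down to fetching a
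short window of $1/\pi$ at a position chosen by the input.

Libraries fetch this window from a table, whose size is one of their design concerns. For binary64,
SLEEF~\cite{SP} keeps one entry per exponent, about 30~KB in all. Ly~\cite{Ly} lets sixteen exponents share an
entry and obtains a branch-free floating-point routine with a 2~KB table. The same paper reports an integer
routine with a 167-byte table in which no bit is stored twice. This looks like the end of the road: if the
windows reach position $n$, the table holds $n$ bits, and these bits show no visible pattern.

The alternative is to compute the window on demand. The arithmetic--geometric mean (AGM) gives all $n$ bits in
time $n\log^{O(1)}n$; see~\cite{Br}. The digit extraction methods of Bailey, Borwein and Plouffe~\cite{BBP} and of
Bellard~\cite{Be} need far less working memory, but they are no faster, and they apply to $\pi$ rather than
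$1/\pi$. In the circuit model, Lupanov's construction~\cite{Lu} realizes any table of $n$ bits with $O(n/\log n)$
gates. We know of no earlier method, even for $\pi$ or $\sqrt2$, whose table size and access time are both
$o(n/\log n)$.

In this paper, we show that for every $\eps>0$ and all sufficiently large $n$ one can have
\[
    \text{table size}\le n^{1-\delta} \qquad\text{and}\qquad \text{time per digit}\le n^{\eps},
    \qquad \delta=2^{-O(1/\eps)}
\]
(Theorem~\ref{thm:main}; see Table~\ref{tab:compare}). The digits returned are exact, and the algorithm is
deterministic. The theorem holds in every fixed base and for every constant in the field $\EE$ defined in
Section~\ref{sec:Not}, which contains $\pi$, $1/\pi$, $\ee$, $1/\ln2$ and all real algebraic numbers. It yields
range reduction with a table that is polynomially smaller than the expansion it replaces
(Corollary~\ref{cor:range}). It also yields circuits for the digits that are polynomially smaller than those of a
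typical real number (Corollary~\ref{cor:circuit}). In the sense of circuit complexity, the digits of $\pi$ are
thus provably not random.

\begin{table}[htbp]
    \caption{Cost of Fetching One of the First $n$ Digits} \label{tab:compare}
    \begin{center}
    \begin{tabular}{llcc}
    \toprule
    Method & Applies to & Table (bits) & Time \\
    \midrule
    Stored expansion~\cite{PH, Ly} & any constant & $\Theta(n)$ & $O(\log n)$ \\
    AGM~\cite{Br} & $\pi$, $1/\pi$, \dots & none & $n\log^{O(1)}n$ \\
    BBP~\cite{BBP} & $\pi$ in base 2, \dots & none & $n\log^{O(1)}n$ \\
    Bellard~\cite{Be} & $\pi$ in any base & none & $n^{2+o(1)}$ \\
    Theorem~\ref{thm:main} (large $n$) & $\EE$, any base & $n^{1-\delta}$ & $n^{\eps}$ \\
    \bottomrule
    \end{tabular}
    \end{center}
\end{table}

\begin{Rem}
    The proof draws on several known ideas. Short arithmetic programs for constants such as $\pi$ were used in
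    complexity theory by Allender et al.~\cite{ABKM}, and our division-free Newton iteration is Ulm's~\cite{Ul}.
    Decompositions of a matrix into a sparse part and a low-rank part are the subject of Valiant's theory of
    rigidity~\cite{Va}; for their relation to data structures, see~\cite{DGW}. Alman and Williams~\cite{AW} found
    such decompositions for Walsh--Hadamard matrices. Dvir and Liu~\cite{DL} found them for complex Hankel
    matrices of order $B$, with $B^\theta$ sparse entries per row and rank
    $B/\exp(\theta^{c_1}(\log B)^{c_2})$. We need a power saving in the rank, modulo an integer larger than $B$,
    and Section~\ref{sec:Hankel} proves what we need in full. It uses the device of discarding indices of
    atypical weight, as in~\cite{AW, Al, Ki}, together with the additivity of the Frobenius map, which also
    underlies additive Fourier transforms~\cite{Ca}.
\end{Rem}

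\subsection{The Construction at a Glance}

Let $\alpha$ be the constant, and let $r$ be a very small power of $n$.
\begin{itemize}
    \item \textbf{Phase 1: Short seeds.} We express the first $n$ digits of $\alpha$ through a polynomial $\Phi$
    of degree $r^{O(1)}$ in a few numbers, the \emph{seeds}, which have only $O(n/r)$ digits altogether. To find
    $\Phi$, we regard a whole AGM computation as one system of quadratic equations and refine all of its unknowns
    simultaneously. The table stores the seeds.

    \item \textbf{Phase 2: Sketches.} For a vector of length $B$, we compute a \emph{sketch} that is shorter by a
    small power of $B$. Given the sketch, any one Fourier coefficient of the vector is determined by roughly
    $B^\theta$ of its entries.

    \item \textbf{Phase 3: Local evaluation.} The digits of $\Phi(\text{seeds})$ can be computed by transforming
    the seeds, applying $\Phi$ entrywise, and transforming back. We arrange the data in arrays with $m$ axes, for a
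    large constant $m$, and store a sketch of every line that is transformed. A query traces one output back to a
    few digits of the seeds.
\end{itemize}
Using many axes is essential for the running time. Each traced entry requires a whole sketch to be read, and with
a single axis this would cost more than recomputing $\alpha$.

Section~\ref{sec:Not} fixes the notation. Section~\ref{sec:Seeds} carries out Phase~1, and
Sections~\ref{sec:Hankel} and~\ref{sec:Sketch} carry out Phase~2. Section~\ref{sec:Main} gives the table, the query
algorithm and the main theorem. Section~\ref{sec:Appl} derives the consequences for range reduction and circuits,
and Section~\ref{sec:Rem} discusses limitations and open questions.

\section{Notations and Conventions} \label{sec:Not}

\begin{itemize}
    \item $\log$ is the binary logarithm, and $\lfloor\cdot\rceil$ is rounding to a nearest integer.
    \item $b\ge2$ is a fixed integer base. The $j$th digit of $\alpha\in\R$ is
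        $\alpha_j=\lfloor b^j\alpha\rfloor \bmod b\in\{0,\dots,b-1\}$.
    \item $\EE$ is the smallest subfield of $\R$ that contains $\pi$ and all real algebraic numbers and is closed
        under $\exp$ and under logarithms of positive elements.
    \item $\norm{\cdot}$ is the maximum norm of a vector, or the induced norm of a matrix. For a vector or a
        polynomial, $\norm{\cdot}_1$ is the sum of the absolute values of the entries or coefficients.
    \item Time means bit operations on a random-access machine. A table is a read-only string of bits.
\end{itemize}

\begin{Def}
    A \emph{seed} of length $\nu$ is an element of $[0,1)\cap b^{-\nu}\Z$. A \emph{radical program} of length $v$
    is a sequence of real numbers $z_1,\dots,z_v$ in which each $z_i$ is $1$, a seed, or one of
    \[
        z_j+z_k,\quad z_j-z_k,\quad z_jz_k,\quad z_j/z_k,\quad \sqrt{z_j} \qquad (j,k<i).
    \]
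    Its \emph{output} is $z_v$, and its \emph{seed length} is the sum of the lengths of its seeds. It has
    \emph{size} at most $s$ if $v\le s$, all $|z_i|\le2^s$, and all divisors and radicands have absolute value at
    least $2^{-s}$. A \emph{polynomial program} is one without divisions and square roots. Its \emph{depth} is the
    largest number of multiplications along a chain of dependent steps.
\end{Def}

A polynomial program of length $v$ and depth $h$ evaluates an integer polynomial $\Phi$ at its seeds. Induction
on the steps gives
\begin{equation} \label{eq:DegNorm}
    \deg\Phi\le 2^h, \qquad \log\norm{\Phi}_1\le v\,2^h.
\end{equation}
An integer of $s$ bits is obtained from $1$ by $O(s)$ additions and subtractions, and so at depth zero.

\section{Constants as Polynomials in Short Seeds} \label{sec:Seeds}

Implied constants in this section may depend on $b$ and on the real numbers under consideration.

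\begin{Def}
    A real number $\alpha$ is \emph{admissible} if there is a constant $c$ with the following property. For all
    large $n$ and all integers $r$ with $\log n\le r\le\sqrt n$, some radical program of size at most $r^c$ and
    seed length at most $cn/r$ has its output within $b^{-n}$ of $\alpha$.
\end{Def}

\begin{Lem} \label{lem:adm}
    Every element of $\EE$ is admissible.
\end{Lem}

\begin{proof}
    \emph{Field operations.} Applying the definition to $(2n,r+1)$, we may assume that the operands are known to
    within $b^{-2n}$. One more step gives their sum, difference, product or quotient. In the last case the divisor
    tends to a nonzero constant.

    \emph{Algebraic numbers.} An algebraic $\alpha$ is a simple root of its minimal polynomial $f\in\Z[x]$. Start
    from an integer plus a seed of length $\lceil n/r\rceil$, and apply $O(\log r)$ Newton steps. The divisors tend
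    to $f'(\alpha)\ne0$.

    \emph{The number $\pi$.} Put $a_0=1$, $g_0=1/\sqrt2$, $s_0=1/4$ and
    \[
        a_{i+1}=\frac{a_i+g_i}{2},\qquad g_{i+1}=\sqrt{a_ig_i},\qquad s_{i+1}=s_i-2^i(a_i-a_{i+1})^2.
    \]
    Then $s_i>1/5$ and $0<a_i^2/s_i-\pi<8\pi\exp(-\pi2^i)$; see~\cite[(17), (19)]{Br}. This gives a program of size
    $O(\log n)$ without seeds.

    \emph{Logarithms.} Let $y$ be a value of a program, lying in a fixed compact subset of $(0,\infty)$. We claim
    that $\ln y$ is obtained to within $b^{-2n}$ at an extra cost of $O(\log n)$ in size. By~\cite[(7), (9)]{Br},
    \[
        \frac{\pi}{2\AGM(1,\kappa)}=\bigl(1+O(\kappa^2)\bigr)\ln\frac4\kappa \qquad (\kappa\to0).
    \]
    Let $h$ be least with $2^h\ge2n\log b$. Subtracting the value of the left side at $\kappa=y2^{-2^h}$ from its
    value at $\kappa=2^{-2^h}$ gives $\ln y+O(b^{-3n})$.

    The first radicands of these two AGM iterations are too small, so we rescale them. The numbers
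    $\tau_i=2^{-2^{h-i}}$, $0\le i\le h$, arise from $\tau_h=1/2$ by squaring. With $g_i=\tau_i\hat g_i$, the first
    $h$ steps for $\kappa=y\tau_0$ become
    \[
        a_0=1,\quad \hat g_0=y,\qquad a_{i+1}=\frac{a_i+\tau_i\hat g_i}{2},\qquad \hat g_{i+1}=\sqrt{a_i\hat g_i},
    \]
    and the other iteration is the case $y=1$. By induction, $2^{-i}\le a_i\le1$ and
    $2^{-i}\min(1,y)\le\hat g_i\le\max(1,y)$. In particular $g_h\ge2^{-O(h)}$. From then on $g_i$ increases, and
    $O(\log n)$ unscaled steps give the limit to within $b^{-3n}$. All radicands and divisors are at least
    $2^{-O(h)}=n^{-O(1)}$, which proves the claim. Applying it to an approximation of an admissible $\alpha>0$ shows
    that $\ln\alpha$ is admissible.

    \emph{Exponentials.} Let $\alpha$ be admissible. Choose $y$, an integer plus a seed of length
    $\lceil n/r\rceil$, with $|y-\ee^\alpha|\le b^{-n/r}$. Then $\eta=\alpha-\ln y=O(b^{-n/r})$, and by the claim we
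    can compute $\eta$ to within $O(b^{-2n})$. Now $\ee^\alpha=y\ee^\eta$, and $2r$ terms of the exponential series
    leave an error $2^{O(r)}b^{-2n}$.
\end{proof}

We next remove the divisions and square roots. Treating them one after another would multiply the degree at each
of the $\log n$ or more steps, so we treat them all at once.

\begin{Prop} \label{prop:flat}
    For every $\alpha\in\EE$ there is an integer $c\ge2$ with the following property. For all large $n$ and all
    integers $r$ with $\log n\le r\le n^{1/c}$, some polynomial program of length at most $r^c$, depth at most
    $c\log r$ and seed length at most $cn/r$ has its output within $2b^{-n}$ of $\alpha$.
\end{Prop}

\begin{proof}
    Take a radical program $z=(z_1,\dots,z_v)$ from Lemma~\ref{lem:adm}, of size at most $s=r^{O(1)}$. According to
    the type of step $i$, let $G_i(X)$ be
    \[
        X_i-z_i,\qquad X_i-(X_j\pm X_k),\qquad X_i-X_jX_k,\qquad X_iX_k-X_j,\qquad X_i^2-X_j,
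    \]
    where the first form is used when $z_i$ is $1$ or a seed. Then $G(z)=0$. The Jacobian $J=G'(z)$ is lower
    triangular. In absolute value, its entries are at most $2^{s+1}$ and its diagonal entries are at least $2^{-s}$.
    Forward substitution shows that $\norm{J},\norm{J^{-1}}\le\Gamma$ for some $1\le\Gamma=2^{O(s^2)}$. Each $G_i$ has
    at most one quadratic term, with coefficient $\pm1$, so
    \[
        \norm{G(X)-J(X-z)}\le\norm{X-z}^2,\qquad \norm{G'(X)-J}\le2\norm{X-z}.
    \]

    For a vector $X$ and a matrix $Y$, consider the iteration
    \begin{equation} \label{eq:Ulm}
        X^+=X-Y\,G(X),\qquad Y^+=2Y-Y\,G'(X^+)\,Y.
    \end{equation}
    It satisfies the identities
    \begin{align*}
        X^+-z&=-(Y-J^{-1})J(X-z)-Y\bigl(G(X)-J(X-z)\bigr),\\
        Y^+-J^{-1}&=-(Y-J^{-1})J(Y-J^{-1})-Y\bigl(G'(X^+)-J\bigr)Y.
    \end{align*}
    Let $\mu=\max(\norm{X-z},\norm{Y-J^{-1}})$. If $\mu\le1$, then $\norm{Y}\le2\Gamma$. The first identity gives
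    $\norm{X^+-z}\le3\Gamma\mu^2$, and the second then gives $\mu^+\le25\Gamma^3\mu^2$.

    Put $\nu=\lceil n/(rs^2)\rceil$. Initialize each of the at most $2s^2$ entries of $X$ and $Y$ by a multiple of
    $b^{-\nu}$, so that $\mu\le b^{-\nu}$. Each entry is an integer of $O(s^2)$ bits plus a seed of length $\nu$. If
    $c$ is large enough, then $r\le n^{1/c}$ implies $n\ge rs^2$ and $25\Gamma^3b^{-\nu}\le b^{-\nu/2}$. Hence
    $\mu\le b^{-n}$ after $\lceil\log(2rs^2)\rceil$ iterations, and we output $X_v$. Each iteration
    of~\eqref{eq:Ulm} adds $O(s^3)$ to the length and at most $4$ to the depth. The seeds are those of the radical
    program, which occur in $G$, together with new seeds of total length at most $2s^2\nu\le4n/r$.
\end{proof}

\section{Splitting Hankel Matrices Modulo Prime Powers} \label{sec:Hankel}

\begin{Def}
    A square matrix over a commutative ring has a \emph{$(\rho,\sigma)$-splitting} if it can be written as $S+LQ$,
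    where $S$ has at most $\sigma$ nonzero entries in each row and each column, and $Q$ has at most $\rho$ rows.
\end{Def}

Splittings pass to transposes and to square submatrices. The identity
\[
    (S+LQ)(S'+L'Q')=SS'+L\cdot Q(S'+L'Q')+SL'\cdot Q'
\]
shows that in a product the parameters $\rho$ add and the parameters $\sigma$ multiply. Diagonal and monomial
matrices have $(0,1)$-splittings.

\begin{Prop} \label{prop:hankel}
    For $0<\theta\le1$ there is $\gamma=2^{-O(1/\theta)}\in(0,1)$ with the following property. For all sufficiently
    large $B$ there is an integer $M$ with $B<M\le B^3$ such that every Hankel matrix $(h_{t+u})_{0\le t,u<B}$ over
    $\Z/M$ has a $(B^{1-\gamma},B^\theta)$-splitting. It can be computed in time $B^{O(1)}$. Both implied constants
    are absolute.
\end{Prop}

We first work at a single prime. Fix a prime $\ell\ge3$ and an even integer $k\ge\ell$, and put
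\[
    q=\ell^k,\qquad a=\lfloor k/\ell\rfloor,\qquad \Omega=\{0,\dots,\ell-1\}^k .
\]
Let $R=(\Z/\ell^a)[\xi]/(f)$, where $f$ is monic of degree $k$ and irreducible modulo $\ell$. This is a local ring
with maximal ideal $\ell R$ and residue field $\F_q$. By Hensel's lemma, the elements of $\F_q$ lift to a set
$\mathcal T\subset R$ of $q$ roots of $x^q-x$.

In the algebra $A=R[x]/(x^q-x)$, put $x_i=x^{\ell^{i-1}}$ for $1\le i\le k$, and let $W$ be the free $R$-module
spanned by the $x_i$. Raising to the $\ell$th power permutes the $x_i$ cyclically. By the multinomial theorem,
every basis $w=(w_1,\dots,w_k)$ of $W$ therefore satisfies
\begin{equation} \label{eq:Frob}
    w_j^\ell=\phi_j(w)+\ell\,\psi_j(w),
\end{equation}
where $\phi_j$ is a linear form and $\psi_j$ is a form of degree $\ell$. Substituting~\eqref{eq:Frob} into a
monomial produces terms of two kinds. In a term of the \emph{first kind}, the degree has dropped by $\ell-1$. In a
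term of the \emph{second kind}, the degree is unchanged and a factor $\ell$ has been gained. Since $\ell^a=0$,
repeated substitution terminates. So the $q$ monomials $w^t=\prod_j w_j^{t_j}$, $t\in\Omega$, span $A$, and by
counting they form a basis. For $w=(x_1,\dots,x_k)$ this is the basis $1,x,\dots,x^{q-1}$.

Split $\{1,\dots,k\}$ into its first and second halves. For a half $I$, write $|t|_I=\sum_{j\in I}t_j$. Call
$t\in\Omega$ \emph{balanced} if
\[
    \bigl|\,|t|_I-(\ell-1)k/4\,\bigr|\le k \qquad\text{for both halves } I.
\]
The coordinate sums of two balanced vectors differ by at most $4k$. Call a matrix indexed by $\Omega\times\Omega$
\emph{banded} if its $(t,u)$ entry is zero whenever $t$ and $u$ are balanced and $\norm{t-u}_1>34k$.

\begin{Lem} \label{lem:banded}
    A banded matrix has an $(8q\,\ee^{-4k/\ell^2},\,200^k)$-splitting.
\end{Lem}

\begin{proof}
    For uniform $t\in\Omega$, the quantity $|t|_I$ is a sum of $k/2$ independent variables in $[0,\ell-1]$. By
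    Hoeffding's inequality, it deviates from its mean by more than $k$ with probability at most
    $2\ee^{-4k/\ell^2}$. So at most $4q\,\ee^{-4k/\ell^2}$ indices are unbalanced, and we put their rows and columns
    into $LQ$. In what remains, the support of each row and column lies in a ball of radius $34k$ for
    $\norm{\cdot}_1$. Such a ball has at most $2^k\binom{35k}{k}\le(70\ee)^k\le200^k$ integer points.
\end{proof}

A \emph{shear} is a change of basis of $W$ that adds to each $w_j$ in one half a linear combination of the $w_i$
in the other half, and leaves that other half unchanged.

\begin{Lem} \label{lem:shear}
    If $w'$ is obtained from $w$ by a shear, then the matrix expressing the $(w')^t$ in terms of the $w^u$ is banded.
\end{Lem}

\begin{proof}
    Let $I$ be the half that is changed. Suppose that $t$ and $u$ are balanced and that $w^u$ occurs in $(w')^t$.
    First expand $(w')^t$ without using~\eqref{eq:Frob}. Each resulting monomial $w^s$ arises from $t$ by moving
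    $|t|_I-|s|_I$ units of exponent from $I$ to the other half, so
    \[
        \norm{s}_1=\norm{t}_1,\qquad \norm{s-t}_1=2\bigl(|t|_I-|s|_I\bigr).
    \]
    For some such $s$, a chain of substitutions~\eqref{eq:Frob} leads from $w^s$ to $w^u$ with a nonzero coefficient.
    The degree drops by at most $4k$ along the chain. So there are at most $4k/(\ell-1)$ steps of the first kind, and
    each moves the exponent vector by at most $\ell+1$. There are fewer than $a$ steps of the second kind, and each
    moves it by at most $2\ell$. Hence
    \[
        \norm{s-u}_1\le4k\,\frac{\ell+1}{\ell-1}+2\ell a\le10k.
    \]
    It follows that $|t|_I-|s|_I\le|t|_I-|u|_I+10k\le12k$. Therefore $\norm{t-u}_1\le24k+10k$.
\end{proof}

\begin{Lem} \label{lem:factor}
    Every matrix in $GL_k(R)$ is a product of monomial matrices and at most $17$ shears.
\end{Lem}

\begin{proof}
    We use blocks of order $k/2$. For invertible $X$, the matrix $\Delta(X)=\diag(X,X^{-1})$ costs three shears:
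    \[
        \Delta(X)=\begin{pmatrix}1&X\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-X^{-1}&1\end{pmatrix}
        \begin{pmatrix}1&X\\0&1\end{pmatrix}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
    \]
    Since $R$ is local, we can permute the columns of a given invertible matrix so that its upper left block is
    invertible. Two shears then reduce it to the form $\diag(X,Y)=\Delta(Y^{-1})\diag(YX,1)$. By Gaussian
    elimination, $YX$ is a permutation matrix times two invertible triangular matrices. Since $q-1\ge k/2$, we can
    scale each triangular factor by an invertible diagonal matrix so that its diagonal entries are distinct modulo
    $\ell$. It then has the form $UDU^{-1}$ with $D$ diagonal, and
    \[
        \diag(UDU^{-1},1)=\Delta(U)\diag(D,1)\Delta(U^{-1})
    \]
    costs six shears. The total is $2+3+6+6$.
\end{proof}

\begin{Lem} \label{lem:vander}
    The Vandermonde matrix $V=(\tau^t)_{\tau\in\mathcal T,\,0\le t<q}$ has a
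    $(152q\,\ee^{-4k/\ell^2},\,200^{20k})$-splitting.
\end{Lem}

\begin{proof}
    Let $\beta_1,\dots,\beta_k\in R$ lift a basis of $\F_q$ over $\F_\ell$, and put
    $w_j=\sum_i\beta_j^{\ell^{i-1}}x_i$. The Moore matrix $(\beta_j^{\ell^{i-1}})$ is invertible modulo $\ell$, so $w$
    is a basis of $W$. Modulo $\ell$, the value $w_j(\tau)$ is the trace of $\beta_j\tau$ to $\F_\ell$. Hence there is
    a bijection $y\colon\mathcal T\to\Omega$ with $w(\tau)\equiv y(\tau)\pmod\ell$.

    The matrix $V$ maps the coefficients of $g\in A$ to the values $g(\tau)$. We factor this map into three steps.
    \begin{enumerate}
        \item Write $g=F(w)$, where $F$ has degree less than $\ell$ in each variable. A monomial change of basis of
        $W$ only permutes and rescales the monomials $w^t$. By Lemmas~\ref{lem:shear} and~\ref{lem:factor}, this step
        is therefore a product of monomial matrices and at most $17$ banded matrices.

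        \item Evaluate $F$ at the points of $\Omega$. This is the $k$th Kronecker power of the Vandermonde matrix on
        $0,\dots,\ell-1$, which is a product of two triangular matrices by way of the Newton basis. A nonzero entry of
        a Kronecker power of a triangular matrix has indices $t,u$ that are comparable coordinatewise. If both are
        balanced, then $\norm{t-u}_1\le4k$. So this step is a product of two banded matrices.

        \item Let $\Lambda_0,\dots,\Lambda_{\ell-1}\in R[X]$ be the Lagrange polynomials for $0,\dots,\ell-1$. Then
        \[
            g(\tau)=\sum_{u\in\Omega}F(u)\prod_{j=1}^k\Lambda_{u_j}\bigl(w_j(\tau)\bigr).
        \]
        The $j$th factor is divisible by $\ell$ unless $u_j=y_j(\tau)$. So the product vanishes if $u$ and $y(\tau)$
        differ in $a$ or more coordinates. This step has at most $2^k\ell^a\le4^k$ nonzero entries in each row and
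        column.
    \end{enumerate}
    Applying Lemma~\ref{lem:banded} to the at most $19$ banded factors finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hankel}]
    Take consecutive primes $\ell\ge200^{80/\theta}$, starting from the least one, until $\sum1/\ell\ge2$. By
    Mertens' theorem, the last of them is $\ell_1=2^{O(1/\theta)}$. Put $\gamma=\ell_1^{-3}$. For each chosen prime,
    let $k$ be the least even integer with $q=\ell^k\ge2B$. Then $q\le2\ell^2B$, and $k\ge\ell$ for large $B$. Let
    $M=\prod_\ell\ell^a$. Since $q^{1/\ell}/\ell\le\ell^a\le q^{1/\ell}$ and $2\le\sum1/\ell<3$, we have $B<M\le B^3$ for
    large $B$.

    Fix one of the primes. The elements of $\mathcal T$ are distinct modulo $\ell$, so $V$ is invertible. Hence there
    are $c_\tau\in R$ with $h_s=\sum_\tau c_\tau\tau^s$ in $R$ for $0\le s\le2B-2$. The Hankel matrix is then a
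    submatrix of $V^{\mathsf T}\diag(c_\tau)V$. By Lemma~\ref{lem:vander}, it has a splitting $S+LQ$ over $R$ with
    \[
        \rho=304\,q\,\ee^{-4k/\ell^2}=304\,q^{1-4/(\ell^2\ln\ell)},\qquad \sigma=200^{40k}\le q^{\theta/2}.
    \]
    Now apply entrywise the map $\chi\colon R\to\Z/\ell^a$ that takes the coefficient of $\xi^0$. It fixes the Hankel
    matrix and does not enlarge the support of $S$. Writing $L=\sum_{i<k}\xi^iL_i$ with $L_i$ over $\Z/\ell^a$, we get
    $\chi(LQ)=\sum_iL_i\,\chi(\xi^iQ)$. So we have a $(k\rho,\sigma)$-splitting over $\Z/\ell^a$.

    The Chinese remainder theorem combines these into a splitting over $\Z/M$, with both parameters summed over the
    primes. As $4/(\ell^2\ln\ell)>\gamma$, the sums are at most $B^{1-\gamma}$ and $B^\theta$ for large $B$. Every step
    is a search through $O(q)$ objects or linear algebra on matrices of order at most $q$, which gives the time bound.
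\end{proof}

\section{Fourier Coefficients from Short Sketches} \label{sec:Sketch}

Proposition~\ref{prop:hankel} provides only $O(\log B)$ bits of precision, and our transforms need many more. We
bridge the gap by cutting the matrix and the vector into bit planes.

\begin{Lem} \label{lem:sketch}
    Let $\theta$, $\gamma$ and $B$ be as in Proposition~\ref{prop:hankel}. Let $P\le B$ and $2\le K\le2^P$ be
    integers, and let $\omega$ be a unit modulo $K$. There is a \emph{header} of $B^{O(1)}$ bits, and for each
    $x\in(\Z/K)^B$ a \emph{sketch} of at most $4P^2B^{1-\gamma}\log B$ bits, with the following property. For
    $0\le t<B$, the value
    \[
        \hat x_t=\sum_{u=0}^{B-1}\omega^{tu}x_u \bmod K
    \]
    can be computed from the header, the sketch and at most $PB^\theta$ entries of $x$, whose positions depend only
    on the header and $t$. Computing the header, a sketch or a value $\hat x_t$ takes time $B^{O(1)}$. The implied
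    constants are absolute.
\end{Lem}

\begin{proof}
    We use Bluestein's transformation~\cite{Bl} in the form $tu=\binom{t+u}2-\binom t2-\binom u2$. It gives
    \[
        \hat x_t\equiv\omega^{-\binom t2}(Hx')_t,\qquad H_{t,u}=\omega^{\binom{t+u}2},\qquad
        x'_u=\omega^{-\binom u2}x_u,
    \]
    where the entries of $H$ and $x'$ are taken as integers in $[0,K)$. Write $H=\sum_{i<P}2^iH_i$ and
    $x'=\sum_{j<P}2^jx^{(j)}$, where $H_i$ and $x^{(j)}$ have entries $0$ and $1$. Each $H_i$ is a Hankel matrix, so
    $H_i\equiv S_i+L_iQ_i\pmod M$ by Proposition~\ref{prop:hankel}.

    The header consists of $K$, $\omega$, $M$ and these splittings. The sketch consists of the $P^2$ vectors
    $Q_ix^{(j)}\bmod M$. Given $t$, we read $x_u$ for every $u$ in the support of row $t$ of some $S_i$, and compute
    \[
        (H_ix^{(j)})_t\equiv(S_ix^{(j)})_t+\bigl(L_i\cdot Q_ix^{(j)}\bigr)_t \pmod M.
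    \]
    The left side is an integer in $[0,B]$ and $M>B$, so it is determined exactly. Summing with weights $2^{i+j}$
    gives $(Hx')_t$.
\end{proof}

\section{The Complete Algorithm and Correctness Proof} \label{sec:Main}

Fix $\alpha\in\EE$ and an integer $m\ge2$, and let $n$ be large. We describe a table that serves the digits
$\alpha_j$ with $1\le j\le n/2$.

\textbf{Parameters.} Let $c$ be given by Proposition~\ref{prop:flat}, and let $\gamma$ be given by
Proposition~\ref{prop:hankel} for $\theta=1/m$. Put
\[
    \zeta=\frac{\gamma}{2cm(m+6)},\qquad r=\lfloor n^\zeta\rfloor,\qquad d=r^c,\qquad P=4d^2,\qquad
    D=\lceil n^{1/m}\rceil.
\]
By Bertrand's postulate, choose $B$ with $dD\le B<2dD$ such that $B+1$ is prime. For large $n$,
\begin{equation} \label{eq:Sizes}
    \log n\le r,\qquad d^{m+6}\le n^{\gamma/(2m)},\qquad r+P\le n^{1/m}\le B\le4d\,n^{1/m}\le n^{2/m}.
\end{equation}
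Let $K$ be the least power of $B+1$ that exceeds $2^{3d^2+1}$, so that $K\le2^P$. Lift a primitive root modulo
$B+1$ to $\omega\in\Z/K$ with $\omega^B=1$. Then $B$ and all $\omega^i-1$ with $0<i<B$ are units. Hence the Fourier
transform with root $\omega$ is invertible, and its inverse is $B^{-1}$ times the transform with root $\omega^{-1}$.

\textbf{Polynomials.} Proposition~\ref{prop:flat} and~\eqref{eq:DegNorm} give seeds $z_1,\dots,z_v$ and an integer
polynomial $\Phi$, computed by a program of length at most $d$, with
\begin{equation} \label{eq:Phi}
    v\le d,\qquad \deg\Phi\le d,\qquad \norm{\Phi}_1\le2^{d^2},\qquad |\Phi(z_1,\dots,z_v)-\alpha|\le2b^{-n}.
\end{equation}
Write $z_i=\sum_tz_{i,t}b^{-t}$ with digits $z_{i,t}$. Every position $t$ that occurs is less than $n\le D^m$, so it
has base-$D$ digits $t_1,\dots,t_m$, where $t=\sum_ht_hD^{h-1}$. Define
\[
    Z_i=\sum_tz_{i,t}\,y_1^{t_1}\cdots y_m^{t_m},\qquad F=\Phi(Z_1,\dots,Z_v)=\sum_uF_u\,y^u .
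\]
The polynomial $F$ has degree less than $dD\le B$ in each variable, and
\begin{equation} \label{eq:FNorm}
    \norm{F}_1\le2^{d^2}(bn)^d\le2^{3d^2}<K/2.
\end{equation}
The substitution $y_h=b^{-D^{h-1}}$ turns $Z_i$ into $z_i$. Therefore
\begin{equation} \label{eq:ft}
    \Phi(z_1,\dots,z_v)=\sum_{t\ge0}f_t\,b^{-t},\qquad
    f_t=\sum_{\substack{0\le u_1,\dots,u_m<dD\\ \sum_hu_hD^{h-1}=t}}F_u .
\end{equation}
In the last sum each $u_h$ is determined modulo $D$ by the preceding ones, so there are at most $d^m$ terms.

\textbf{Arrays.} We define arrays $U_{i,h}$ over $\Z/K$, indexed by $\{0,\dots,B-1\}^m$, for $0\le i\le v$ and
$0\le h\le m$.
\begin{itemize}
    \item For $i\ge1$, the array $U_{i,0}$ holds the coefficients of $Z_i$, and $U_{i,h}$ is obtained from $U_{i,h-1}$
        by transforming every line parallel to axis $h$.
    \item The array $U_{0,0}$ is $\Phi(U_{1,m},\dots,U_{v,m})$, taken entrywise. The array $U_{0,h}$ is obtained from
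        $U_{0,h-1}$ by applying the inverse transform to every line parallel to axis $h$.
\end{itemize}
Thus $U_{0,0}$ holds the values $F(\omega^{u_1},\dots,\omega^{u_m})$, and $U_{0,m}$ holds the residues $F_u\bmod K$.

\textbf{The table.} The arrays themselves are not stored. The table has four parts:
\begin{enumerate}
    \item[(a)] a header with the parameters, the program for $\Phi$, the lengths of the seeds, and the headers of
        Lemma~\ref{lem:sketch} for $\omega$ and $\omega^{-1}$;
    \item[(b)] the digits of the seeds;
    \item[(c)] for $0\le i\le v$ and $1\le h\le m$, the sketch of every line of $U_{i,h-1}$ parallel to axis $h$;
    \item[(d)] the check digits $\alpha_J$ for the positive multiples $J\le n$ of $r$.
\end{enumerate}

\textbf{Queries.} An array entry is recomputed recursively. An entry of $U_{i,0}$ with $i\ge1$ is zero or a stored
digit. An entry of $U_{0,0}$ is obtained by running the program for $\Phi$ modulo $K$ on $v$ entries. An entry of
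$U_{i,h}$ with $h\ge1$ is obtained by Lemma~\ref{lem:sketch} from one sketch and at most $PB^{1/m}$ entries of
$U_{i,h-1}$. Algorithm~\ref{alg:digit} uses this recursion to find a digit.

\begin{algorithm}[htbp]
    \caption{One Digit from the Compressed Table} \label{alg:digit}
    \begin{algorithmic}[1]
        \REQUIRE the table, and an index $1\le j\le n/2$
        \ENSURE the digit $\alpha_j$
        \STATE $J\leftarrow r\lceil j/r\rceil$
        \FOR{$J-r<t\le J+P$}
            \STATE Recompute the entry $F_u\bmod K$ of $U_{0,m}$ for each $u$ in~\eqref{eq:ft}
            \STATE $f_t\leftarrow$ the sum of their representatives in $(-K/2,K/2)$
        \ENDFOR
        \STATE $A\leftarrow\bigl\lfloor\sum_{J-r<t\le J+P}f_t\,b^{J-t}\bigr\rceil$
        \STATE If $A\not\equiv\alpha_J\pmod b$, then $A\leftarrow A-1$ \COMMENT{stored check digit}
        \RETURN $\lfloor A/b^{J-j}\rfloor\bmod b$
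    \end{algorithmic}
\end{algorithm}

\begin{Thm}[Sublinear Tables] \label{thm:main}
    Let $\alpha\in\EE$, let $b\ge2$, and let $0<\eps\le1$. There is $\delta=2^{-O(1/\eps)}$, with an implied constant
    depending only on $\alpha$ and $b$, and a deterministic algorithm such that for all sufficiently large $n$ there
    is a table with the following properties.
    \begin{enumerate}
        \item \textbf{Exact Digits:} Given the table and $1\le j\le n$, the algorithm returns $\alpha_j$.
        \item \textbf{Table Size:} The table has at most $n^{1-\delta}$ bits.
        \item \textbf{Access Time:} The algorithm runs in time at most $n^\eps$. It reads a fixed header, and all other
            addresses that it reads depend only on the header and $j$.
        \item \textbf{Construction:} For $\alpha=\pi$ and $\alpha=1/\pi$, the table can be built in time at most
            $n^{1+\eps}$.
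    \end{enumerate}
\end{Thm}

\begin{proof}
    We analyze the table above with $m=\lceil C/\eps\rceil$, for a sufficiently large absolute constant $C$. Using it
    with $2n$ in place of $n$ covers all $j\le n$ and changes the bounds below only by constant factors. Constant
    factors may depend on $\alpha$, $b$ and $m$, but the exponent in $B^{O(1)}$ is always absolute.

    \emph{Proof of (1).} The recursion returns exact array entries by Lemma~\ref{lem:sketch}. By~\eqref{eq:FNorm}, the
    algorithm therefore obtains the exact integers $f_t$. Consider $\sum_tf_tb^{J-t}$. The terms with $t\le J-r$ are
    multiples of $b^r$. The terms with $t>J+P$ contribute at most $2^{3d^2-P}\le1/8$ in absolute value. Since
    $J\le n/2+r\le n-4$, the full sum is within $2b^{J-n}\le1/8$ of $b^J\alpha$, by~\eqref{eq:Phi} and~\eqref{eq:ft}.

    So the number that is rounded is congruent modulo $b^r$ to $b^J\alpha+\eta$, with $|\eta|\le1/4$. After rounding,
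    $A$ is congruent modulo $b^r$ to $\lfloor b^J\alpha\rfloor$ or to $\lfloor b^J\alpha\rfloor+1$. These two differ
    modulo $b$, so after the correction $A\equiv\lfloor b^J\alpha\rfloor\pmod{b^r}$. As $0\le J-j<r$, the output is
    $\alpha_j$.

    \emph{Proof of (2).} The header has $B^{O(1)}=n^{O(1/m)}\le\sqrt n$ bits. The seeds and the check digits take
    $O(n/r)$ bits. There are $(v+1)mB^{m-1}$ sketches, and by~\eqref{eq:Sizes} their total size is
    \[
        O\bigl(d\cdot P^2B^{m-\gamma}\log B\bigr)=O\bigl(d^{m+6}\,n^{1-\gamma/m}\bigr)
        =O\bigl(n^{1-\gamma/(2m)}\bigr).
    \]
    The whole table thus has $O(n^{1-\zeta})$ bits, and we take $\delta=\zeta/2$. Since $\gamma=2^{-O(m)}$, this is
    $2^{-O(1/\eps)}$.

    \emph{Proof of (3).} The algorithm asks for at most $(r+P)d^m\le B^2$ entries of $U_{0,m}$. The recursion for one
    entry has $2m$ levels with branching at most $PB^{1/m}$, and one level with branching $v$. By~\eqref{eq:Sizes}, its
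    number of nodes is
    \[
        O\bigl(v\,(PB^{1/m})^{2m}\bigr)=O\bigl(d^{4m+1}B^2\bigr)=O(B^4).
    \]
    Each node takes time $B^{O(1)}$, apart from its recursive calls. The total is $B^{O(1)}=n^{O(1/m)}\le n^{\eps/2}$ if
    $C$ is large enough. By Lemma~\ref{lem:sketch}, the nodes that are visited depend only on the header and $j$, and
    hence so do the addresses.

    \emph{Proof of (4).} Given the program and its seeds, all arrays and sketches are computed in time
    $B^m\cdot B^{O(1)}\le n^{1+\eps/2}$. For $\pi$ and $1/\pi$, the radical program in Lemma~\ref{lem:adm} is explicit
    and has size $O(\log n)$. Its values and its inverse Jacobian can be computed to $O(n)$ bits in time
    $n\log^{O(1)}n$, and rounding them gives the seeds. Finally, Mahler~\cite{Ma} proved that $|\pi-s/t|>t^{-42}$ for
    all integers $s$ and $t\ge2$. So for $J\le n$, the numbers $b^J\pi$ and $b^J/\pi$ are at distance at least
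    $b^{-O(n)}$ from $\Z$, and an approximation with $O(n)$ bits determines all check digits.
\end{proof}

\section{Range Reduction and Circuit Size} \label{sec:Appl}

\begin{Cor}[Range Reduction] \label{cor:range}
    For every $\eps>0$ there are $\delta>0$ and $n_0$ with the following property. Let $E,p,s\ge1$ and $N\ge0$ be
    integers with $n=E+p+N+s\ge n_0$. There is a table of at most $n^{1-\delta}$ bits from which, for every
    $x=X\cdot2^e$ with integers $|X|<2^p$ and $|e|\le E$, one can compute $\hat k\bmod2^{N+1}$ and $\hat u$ such that
    \[
        x\cdot\frac{2^N}{\pi}\equiv\hat k+\hat u+\eta\pmod{2^{N+1}},\qquad |\hat u|\le\frac12,\qquad |\eta|<2^{-s},
    \]
    in time $(p+N+s)\,n^\eps$.
\end{Cor}

\begin{proof}
    We may assume $\eps\le1$. Apply Theorem~\ref{thm:main} with $\alpha=1/\pi$, $b=2$ and $\eps/2$. We have
    \[
        x\cdot\frac{2^N}{\pi}=X\sum_{j\ge1}\alpha_j\,2^{e+N-j}.
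    \]
    The terms with $j<e$ are multiples of $2^{N+1}$, and the terms with $j>e+N+p+s$ contribute less than $2^{-s}$.
    This leaves at most $p+N+s+1$ digits, all at positions up to $n$. Fetch them, multiply by $X$ in quasi-linear
    time, and split the product into a nearest integer $\hat k$ and a remainder $\hat u$.
\end{proof}

In particular, if $p+N+s\le E^{\eps}\le E$, then the table has $O(E^{1-\delta})$ bits and a reduction takes time
$O(E^{2\eps})$. Relative accuracy is obtained in the usual way. If $w^*$ is the worst-case distance of the format,
as in~\cite{Ly}, then $s=p+\lceil\log(1/w^*)\rceil$ gives a relative error below $2^{-p}$ for every input with
$|x|\ge\pi/2^{N+1}$.

\begin{Cor}[Circuits for Digits] \label{cor:circuit}
    For $\alpha\in\EE$ and $b\ge2$ there is $\delta>0$ such that the map $j\mapsto\alpha_j$, with $1\le j\le n$ written
    in binary, is computed by a Boolean circuit with $O(n^{1-\delta})$ gates of fan-in two.
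\end{Cor}

\begin{proof}
    Take the table of Theorem~\ref{thm:main}, with $T\le n^{1-\delta_0}$ bits. By part~(3), a query consists of
    computing at most $n^\eps$ addresses, reading those bits, and decoding. The first and last stages have circuits of
    size $n^{O(\eps)}$, which is at most $\sqrt n$ for a small fixed $\eps$.

    All the reads are done together. Sort the $T$ hard-wired pairs (address, bit) along with the numbered requests by
    address, placing each pair before the requests for its address. Copy each bit to the requests that follow it, in
    one scan, and sort back. With Batcher's network~\cite{Ba} this takes $(T+n^\eps)\log^{O(1)}n$ gates. So any
    $\delta<\min(\delta_0,1/2)$ works.
\end{proof}

\begin{Rem}
    Neither Theorem~\ref{thm:main} nor Corollary~\ref{cor:circuit} holds for a typical constant. For given $n$, a fixed
    algorithm decodes fewer than $2^{T+1}$ strings of $n$ digits from tables of at most $T$ bits. By the
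    Borel--Cantelli lemma, almost every $\alpha$ therefore needs more than $n\log b-2\log n$ bits for all large $n$,
    whatever time is allowed. In the same way, there are only $2^{O(g\log g)}$ circuits with $g\ge\log n$ gates, so
    almost every $\alpha$ needs $\Omega(n/\log n)$ gates.
\end{Rem}

\section{Concluding Remarks} \label{sec:Rem}

A table that stores each bit of $1/\pi$ exactly once is asymptotically larger than necessary by a power of its
length, even if each bit must be available in time $n^\eps$. The saving comes from the equations that the constant
satisfies, and it needs no statistical assumption about the digits.

\begin{enumerate}
    \item \textbf{Size of the Constants:} The primes in Proposition~\ref{prop:hankel} exceed $200^{80}$. So $\delta$ is
    tiny and the threshold for $n$ is enormous. We have not optimized either of them, and the method does not compete
    with~\cite{Ly} for binary64 or any other format in use.

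    \item \textbf{Precomputation:} Theorem~\ref{thm:main} does not compute the $n$th digit of $\pi$ from scratch in
    sublinear time. Our construction of the table takes more than linear time, and only the subsequent queries are
    fast.

    \item \textbf{Other Reductions:} The proof of Corollary~\ref{cor:range} applies equally to decimal formats and to
    reduction modulo any nonzero constant in $\EE$, such as $\ln2$.

    \item \textbf{Open Questions:} We do not know whether a table of $n^{1-\delta}$ bits is compatible with
    polylogarithmic access time, or whether table size and access time can both be $n^{\eps}$. Nor do we know whether
    Euler's constant or $\zeta(3)$ is admissible. Admissibility is the only property of $\alpha$ used in parts
    (1)--(3) of Theorem~\ref{thm:main}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ABKM} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen, \emph{On the complexity of
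numerical analysis}, SIAM J. Comput. \textbf{38} (2009), 1987--2006.

\bibitem{Al} J.~Alman, \emph{Kronecker products, low-depth circuits, and matrix rigidity}, Proc. STOC, 2021.

\bibitem{AW} J.~Alman and R.~Williams, \emph{Probabilistic rank and matrix rigidity}, Proc. STOC, 2017.

\bibitem{BBP} D.~Bailey, P.~Borwein, and S.~Plouffe, \emph{On the rapid computation of various polylogarithmic
constants}, Math. Comp. \textbf{66} (1997), 903--913.

\bibitem{Ba} K.~E. Batcher, \emph{Sorting networks and their applications}, Proc. AFIPS Spring Joint Computer
Conference, 1968, 307--314.

\bibitem{Be} F.~Bellard, \emph{Computation of the $n$'th digit of $\pi$ in any base in $O(n^2)$}, 1997,
\url{https://bellard.org/pi/pi_n2/pi_n2.html}.

\bibitem{Bl} L.~I. Bluestein, \emph{A linear filtering approach to the computation of discrete Fourier transform},
IEEE Trans. Audio Electroacoust. \textbf{18} (1970), 451--455.

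\bibitem{Br} R.~P. Brent, \emph{The Borwein brothers, Pi and the AGM}, arXiv:1802.07558.

\bibitem{Ca} D.~G. Cantor, \emph{On arithmetical algorithms over finite fields}, J. Combin. Theory Ser. A
\textbf{50} (1989), 285--300.

\bibitem{DGW} Z.~Dvir, A.~Golovnev, and O.~Weinstein, \emph{Static data structure lower bounds imply rigidity},
Proc. STOC, 2019.

\bibitem{DL} Z.~Dvir and A.~Liu, \emph{Fourier and circulant matrices are not rigid}, Theory Comput. \textbf{16}
(2020); arXiv:1902.07334.

\bibitem{Ki} B.~Kivva, \emph{Improved upper bounds for the rigidity of Kronecker products}, Proc. MFCS, 2021.

\bibitem{Lu} O.~B. Lupanov, \emph{A method of circuit synthesis} (Russian), Izv. VUZ Radiofiz. \textbf{1} (1958),
120--140.

\bibitem{Ly} T.~Ly, \emph{A performance improvement of the Payne--Hanek range reduction algorithm},
arXiv:2609.35015, 2026.

\bibitem{Ma} K.~Mahler, \emph{On the approximation of $\pi$}, Indag. Math. \textbf{15} (1953), 30--42.

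\bibitem{PH} M.~H. Payne and R.~N. Hanek, \emph{Radian reduction for trigonometric functions}, SIGNUM Newsl.
\textbf{18} (1983), 19--24.

\bibitem{SP} N.~Shibata and F.~Petrogalli, \emph{SLEEF: A portable vectorized library of C standard mathematical
functions}, IEEE Trans. Parallel Distrib. Syst. \textbf{31} (2020), 1316--1327.

\bibitem{Ul} S.~Ulm, \emph{On iterative methods with successive approximation of the inverse operator} (Russian),
Izv. Akad. Nauk Est. SSR \textbf{16} (1967), 403--411.

\bibitem{Va} L.~G. Valiant, \emph{Graph-theoretic arguments in low-level complexity}, Proc. MFCS, 1977, 162--176.

\end{thebibliography}

\end{document}
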